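\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem*{question}{Question}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{claimproof}{\begin{proof}[Proof of claim]}{\end{proof}}

\newcommand{\Mod}{\text{Mod-$k$}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Out}{\operatorname{Out}}

\title{One-Player Mod-$k$ Games in Subexponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study first-cycle games in which a single player tries to close a loop of length divisible by $k$. Solving such a game amounts to deciding whether a digraph has a simple cycle of length $0$ modulo $k$. The complexity of this problem has been open for every $k\geq 3$ since 1991. We give what is, to our knowledge, its first subexponential algorithm. The algorithm is deterministic and works on all $n$-vertex digraphs. It finds a shortest such cycle of length at most $\ell$ in time $2^{O(\sqrt{\sigma(k)\ell}\,\log^3 n)}$, where $\sigma(k)=O(k\log\log k)$ is the sum of the divisors of $k$. This is $2^{o(n)}$ whenever $k\leq n/\log^7 n$. The method extends to every regular objective that is closed under cyclic permutations and contains a power of each non-empty word. Under the Exponential Time Hypothesis, we show that the square root is optimal for some objective of this class, and we determine which objectives recognised by finite groups admit subexponential algorithms. Under the same hypothesis and for $k\geq3$, no subexponential algorithm exists for a non-zero residue or for the lasso semantics. Whether the problem is polynomial for fixed $k\geq3$ remains open.
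\end{abstract}

\section{Introduction}
A first-cycle game stops when the token returns to a vertex it has already visited~\cite{AR}. The winner can be read off the loop alone or off the whole lasso, and Żyndul~\cite{Zyn} recently compared these two semantics. For the mod-$k$ objective, which asks for a length divisible by $k$, the two-player game is PSPACE-complete in both. The one-player game in loop semantics is recorded there as open.

That game is a classical problem: does a digraph contain a simple cycle of length divisible by $k$? For $k=2$ it is the even cycle problem, solved in polynomial time by Robertson, Seymour and Thomas~\cite{RST} and by McCuaig~\cite{McC}. A shortest even cycle can be found in randomised polynomial time~\cite{BHK}. On undirected graphs the problem is polynomial for every fixed $k$, because large treewidth forces such a cycle~\cite{Tho}. For digraphs and $k\geq3$, Arkin, Papadimitriou and Yannakakis~\cite{APY} proved every non-zero residue NP-complete. The residue $0$ has stayed open; see~\cite{HST} and the survey~\cite{Ama}. The best general bounds we know of are the generic ones: $2^{O(n)}$ by dynamic programming, and $2^{O(\ell)}n^{O(1)}$ for cycles of length at most $\ell$ by colour coding~\cite{AYZ}.

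In this paper, we replace the linear exponent by a square root, up to logarithmic factors, with no assumption on the digraph. We do not decide between PTIME and NP-completeness.

\textbf{Our results.} For \textbf{mod-$k$ games} with one player, we find a shortest winning loop of length at most $\ell$ in time $2^{O(\sqrt{\sigma(k)\ell}\,\log^3 n)}$ (Theorem~\ref{thm:main}). For fixed $k$, the game is therefore solved in time $2^{O(\sqrt n\log^3 n)}$. The modulus may also be part of the input, and the time is $2^{o(n)}$ for all $k\leq n/\log^7 n$. The case $k=n$ is the Hamiltonian cycle problem, so under the Exponential Time Hypothesis (ETH) this range is optimal up to the polylogarithmic factor.

Next, we consider \textbf{unavoidable objectives}, which contain a power of every non-empty word. For each such objective that is regular and closed under cyclic permutations, we obtain time $2^{O(\sqrt\ell\log^3 n)}$ (Theorem~\ref{thm:regular}).

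\textbf{Lower bounds.} All our lower bounds assume ETH. Among objectives that are recognised by finite groups and closed under cyclic permutations, we identify exactly those with subexponential algorithms (Theorem~\ref{thm:groups}). In particular, for fixed $k\geq3$ the residue $0$ is the only one that has such an algorithm. For $k\geq3$, one-player games also separate the two semantics, since the lasso variant has no subexponential algorithm (Proposition~\ref{prop:lasso}). Finally, some regular objective containing Mod-$4$ cannot be solved in time $2^{o(\sqrt n)}$ (Theorem~\ref{thm:tight}). Hence Theorem~\ref{thm:regular} is optimal for its class, up to logarithmic factors in the exponent.

\textbf{Techniques.} We first construct a cubic digraph with $9\sigma(k)$ edges all of whose subdivisions contain a cycle of length divisible by $k$. Complete digraphs of order $O(k\log k)$ and $O(k)$ were known to force a zero-sum cycle under every weighting by $\Z_k$~\cite{AK,MS}. They have at least quadratically many edges, and with them our method would reach only $k\approx\sqrt n$. We then show that a digraph with no \emph{small} subdivision of a given pattern has a short list of balanced cuts, one of which any given short cycle crosses rarely. The trade-off between shallow minors and separators goes back to Plotkin, Rao and Smith~\cite{PRS}. Decompositions adapted to an unknown small subgraph were developed for planar and apex-minor-free graphs by Fomin et al.~\cite{FLMPPS}. To extract a subdivision from a flow, we adapt the sampling argument of Korhonen and Lokshtanov~\cite{KL} to digraphs.

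\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$ and take logarithms to base $2$. A \emph{digraph} $G=(V,E)$ has $n\geq2$ vertices, and its edges carry labels from a finite set $C$. Parallel edges have distinct labels. \emph{Paths} and \emph{cycles} are directed and simple, whereas \emph{walks} may repeat vertices. A single vertex counts as a path.

An \emph{objective} is a set $\Omega\subseteq C^+$. Throughout, objectives are \emph{closed under cyclic permutations}: $uv\in\Omega$ implies $vu\in\Omega$. An \emph{$\Omega$-cycle} is a cycle whose label belongs to $\Omega$. A morphism $\eta:C^*\to M$ to a finite monoid \emph{recognises} $\Omega$ if membership of a non-empty word $u$ depends only on $\eta(u)$. An objective with such a morphism is \emph{regular}. The objective $\Mod$ consists of the non-empty words of length divisible by $k$, and it is recognised by $\Z_k$.

An \emph{Eve game}~\cite{Zyn} is played on a digraph with an initial vertex and no terminal vertices. Eve follows a walk from the initial vertex until some vertex repeats. In \emph{loop semantics} she wins if the cycle just closed has its label in $\Omega$. In \emph{lasso semantics} she wins if the whole walk does.

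In loop semantics, Eve wins exactly when an $\Omega$-cycle is reachable: she takes a shortest path to it and goes round once. Conversely, any digraph with a cycle becomes an arena with the same cycles if we repeatedly delete terminal vertices and then add an initial vertex with edges to all others. It therefore suffices to study the following problems.

\begin{question}[Cycle problem for $\Omega$]
Given $G$, decide whether it has an $\Omega$-cycle.
\end{question}

\begin{question}[Bounded cycle problem for $\Omega$]
Given $G$ and $\ell\leq n$, find a shortest $\Omega$-cycle of length at most $\ell$, or report that there is none.
\end{question}

We use the local lemma~\cite{EL} in the following form. If each of finitely many events has probability at most $p$ and is mutually independent of all but at most $d\geq1$ others, and $4pd\leq1$, then with positive probability none occurs. We use ETH in the form given by the sparsification lemma~\cite{IPZ}: satisfiability of 3-CNF formulas with $N$ variables and $L$ clauses cannot be decided in time $2^{o(N+L)}$.

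\section{Mod-$k$ Objective}\label{sec:modk}
Let $\sigma(k)$ be the sum of the positive divisors of $k$. It is classical that $\sigma(k)=O(k\log\log k)$.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given an unlabelled digraph on $n$ vertices and integers $k\geq2$ and $\ell\leq n$, solves the bounded cycle problem for $\Mod$ in time $2^{O(\sqrt{\sigma(k)\ell}\,\log^3 n)}$.
\end{theorem}

The algorithm uses one structural property of the objective.

\begin{definition}[Forcing pattern]
A \emph{pattern} is an unlabelled digraph without self-loops in which every vertex has in-degree at least $1$, out-degree at least $1$ and total degree at most $3$. A \emph{subdivision} of it replaces the edges by internally disjoint paths of positive length. A pattern \emph{forces} $\Omega$ if each of its subdivisions, under each labelling, has an $\Omega$-cycle.
\end{definition}

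\begin{proposition}\label{prop:algorithm}
Suppose that $\Omega$ is recognised by a given morphism $\eta:C^*\to M$ and forced by a pattern with $t$ edges. Then the bounded cycle problem for $\Omega$ can be solved deterministically in time
\[
2^{O\left(\sqrt{t\ell}\,\log^2 n\,\log(n|M||C|)\right)}.
\]
\end{proposition}

We prove this in Sections~\ref{sec:cuts} and~\ref{sec:algorithm}. Since we may assume $k\leq n$, Theorem~\ref{thm:main} follows from it and the next lemma.

\begin{lemma}\label{lem:pattern}
For every $k\geq2$, some pattern with $9\sigma(k)$ edges forces $\Mod$.
\end{lemma}

\begin{proof}
A \emph{block} is an interval $\{i+1,\dots,i+d\}\subseteq[k]$ such that $d$ divides both $k$ and $i$. There are $\sum_{d\mid k}k/d=\sigma(k)$ blocks. Each block $I$ receives an \emph{opening triple} of vertices $p_I,a_I,a'_I$ and a \emph{closing triple} $b_I,b'_I,q_I$.

We list all these vertices as follows. For $j=1,\dots,k$ in turn, we first list the opening triples of the blocks with minimum $j$, from longest to shortest. We then list the closing triples of the blocks with maximum $j$, from shortest to longest. The \emph{spine} is the path through this list. The pattern $F_k$ consists of the spine, an edge from its last vertex to its first, and three edges for each block $I$:
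\[
p_I\to b_I,\qquad b'_I\to a_I,\qquad a'_I\to q_I .
\]
It has $6\sigma(k)$ vertices, each of total degree $3$, and so $9\sigma(k)$ edges.

The \emph{span} of $I$ is the part of the spine from $p_I$ to $q_I$. Disjoint blocks have disjoint spans. If $J\subsetneq I$, then the span of $J$ lies strictly between $a'_I$ and $b_I$.

Fix a subdivision of $F_k$, and weight each edge of $F_k$ by the length of its subdividing path modulo $k$. A \emph{route} of $I$ is a path of $F_k$ from $p_I$ to $q_I$ that uses only vertices of the span of $I$. Its \emph{excess} is its weight minus the weight of the span. For $d\mid k$, let $H_d$ be the subgroup of $\Z_k$ of order $d$.

\begin{claim}
If no cycle of $F_k$ has weight $0$, then every block $I$ of size $d$ has a route whose excess is not in $H_d$.
\end{claim}

\begin{claimproof}
We use induction on $d$ and omit the subscript $I$. Suppose that all routes of $I$ have excess in $H_d$. Let $R_0$ be the span of $I$, and consider the routes
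\[
R_1=p\,a\,a'\,q,\qquad R_2=p\,b\,b'\,q,\qquad R_3=p\,b\,b'\,a\,a'\,q .
\]
Let $Z$ be the cycle formed by the spine from $a$ to $b'$ and the edge $b'\to a$. As multisets of edges, $R_0+R_3=R_1+R_2+Z$. Hence the weight of $Z$ lies in $H_d$.

Call a non-empty set $S\subseteq H_d$ \emph{realised} if each of its elements is a sum of excesses of routes, one route for each member of some family of pairwise disjoint blocks. These blocks must be proper subsets of $I$ contained in the first $|S|$ elements of $I$. The set $\{0\}$ is realised by the empty family.

Let $S\neq H_d$ be realised. Its stabiliser $\{x: S+x=S\}$ is a proper subgroup $H_e$ of $H_d$, and $S$ is a union of cosets of $H_e$. Thus $e<d$, the number $e$ divides both $d$ and $|S|$, and $|S|+e\leq d$. It follows that the elements of $I$ in positions $|S|+1,\dots,|S|+e$ form a block $J\subsetneq I$.

By induction, $J$ has a route with excess $x\notin H_e$. Substituting this route for the span of $J$ in $R_0$ gives a route of $I$, so $x\in H_d$. The set $S'=S\cup(S+x)$ is a union of cosets of $H_e$ that properly contains $S$. Therefore $|S'|\geq|S|+e$, and $S'$ is realised.

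Repeating this step shows that $H_d$ is realised. Choose routes of disjoint proper sub-blocks of $I$ whose excesses add up to minus the weight of $Z$. The spans of these blocks are disjoint subpaths of $Z$. Substituting the routes for them gives a cycle of weight $0$, a contradiction.
\end{claimproof}

The conclusion of the claim is impossible for $I=[k]$, as $H_k=\Z_k$. So $F_k$ has a cycle of weight $0$.
\end{proof}

The four routes above come from the smallest odd double cycle of Seymour and Thomassen~\cite{ST}. Enlarging a set of sums and descending to its stabiliser is a standard idea for zero-sum cycles; compare~\cite{AK,MS}. The aligned blocks are what keep the pattern nearly linear in $k$.

\subsection{Unavoidable objectives}

\begin{definition}[Unavoidable objective]
An objective $\Omega$ is \emph{unavoidable} if for every $u\in C^+$ there is $j\geq1$ with $u^j\in\Omega$.
\end{definition}

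\begin{theorem}\label{thm:regular}
Fix a regular unavoidable objective $\Omega$ that is closed under cyclic permutations. The bounded cycle problem for $\Omega$ can be solved deterministically in time $2^{O(\sqrt\ell\,\log^3 n)}$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:algorithm}, it suffices to find a forcing pattern. Let $\eta:C^*\to M$ recognise $\Omega$. By Ramsey's theorem, choose $q\geq2$ such that every colouring of the pairs of $[q]$ with $|M|^2$ colours has a monochromatic set of size $2|M|$.

Start from the complete digraph on $[q]$ and replace each vertex $i$ by a path on $2(q-1)$ vertices. The edges entering $i$ are attached to distinct vertices in the first half of this path, and the edges leaving $i$ to distinct vertices in the second half. The result is a pattern. Let $r_i$ be the last vertex of the first half. Each edge $(i,j)$ of the complete digraph determines a path $P_{ij}$ from $r_i$ to $r_j$. Along any cycle of the complete digraph, these paths concatenate to a cycle.

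In a labelled subdivision, let $e_{ij}$ be the image under $\eta$ of the label of $P_{ij}$. Colour each pair $i<j$ by $(e_{ij},e_{ji})$, and take a monochromatic set $i_1<\dots<i_{2|M|}$ with colour $(e,f)$. The element $ef$ is the image of a non-empty word $u$, and $u^j\in\Omega$ for some $j$. Every positive power of $ef$ occurs among the first $|M|$, so we may take $j\leq|M|$. The cycle
\[
i_1,\ i_{j+1},\ i_2,\ i_{j+2},\ \dots,\ i_j,\ i_{2j},\ i_1
\]
alternates between increasing and decreasing steps. It yields a cycle whose label has image $(ef)^j$, and this is an $\Omega$-cycle.
\end{proof}

\section{Cuts Crossed Rarely by Short Cycles}\label{sec:cuts}
Throughout this section, $F$ is a pattern with $t$ edges and $1\leq\ell\leq n$. Put
\[
r=\lceil\log n\rceil,\qquad g=\lceil\sqrt{t\ell}\,\rceil,\qquad w=10^5\,rg .
\]
A \emph{cut} of $U\subseteq V$ is an ordered partition $(U_1,U_2)$ of $U$ with $|U_1|,|U_2|\geq|U|/24$.

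\begin{proposition}\label{prop:cuts}
Suppose that $G$ contains no subdivision of $F$ with fewer than $\ell$ vertices. Given $U\subseteq V$ with $|U|\geq2$, one can compute in polynomial time a list of at most $|U|$ cuts of $U$ with the following property. For every subgraph $H$ of $G[U]$ with at most $\ell$ edges and all in-degrees at most $1$, the list contains a cut $(U_1,U_2)$ such that at most $w$ edges of $H$ lead from $U_1$ to $U_2$.
\end{proposition}

The idea is to search for edge lengths under which $H$ is short and two large sets are far apart. Each failed attempt produces a system of short paths. Sufficiently many failures produce a small subdivision of $F$.

Fix $U$, let $m=|U|$, and work inside $G[U]$. A \emph{routing} $R$ consists of a set $D\subseteq U$ with $|D|\geq5m/6$ and a path $R(x,x')$ from $x$ to $x'$ for each $(x,x')\in D^2$. The \emph{load} of a vertex $v$ is
\[
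\lambda_R(v)=\frac{|\{(x,x')\in D^2: v\in R(x,x')\}|}{m^2}.
\]

\begin{lemma}\label{lem:embed}
Let $R_1,\dots,R_s$ be routings whose paths have at most $h$ vertices each. Suppose that the average load $\bar\lambda(v)=\frac1s\sum_i\lambda_{R_i}(v)$ is at most $c$ for every $v$. If $5000\,thc\leq1$, then $G[U]$ contains a subdivision of $F$ with at most $3th$ vertices.
\end{lemma}

\begin{proof}
Obtain $F'$ from $F$ by replacing each edge $e$ with a path of three \emph{links} $e_1,e_2,e_3$. Two links are \emph{remote} if they have no common endpoint.

\begin{claim}
There are vertices $x_z\in U$ for $z\in V(F')$, and for each link $f=(z,z')$ a path $P_f$ from $x_z$ to $x_{z'}$ with at most $h$ vertices, such that remote links have disjoint paths.
\end{claim}

\begin{claimproof}
Let $D_i$ be the set belonging to $R_i$. Choose a uniform index $i_f\in[s]$ for each link $f$ and a uniform linear order of $U$ for each vertex $z$ of $F'$, all independently. At most three links meet at $z$, so their sets $D_{i_f}$ have at least $m/2$ common elements. Let $x_z$ be the first common element in the order chosen for $z$. For $f=(z,z')$, put $P_f=R_{i_f}(x_z,x_{z'})$.

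Let $f$ and $f'$ be remote. Conditionally on all the indices, the images of their four endpoints are independent, and each takes any given value with probability at most $2/m$. So a vertex $v$ lies on both paths with conditional probability at most $16\lambda_{R_{i_f}}(v)\lambda_{R_{i_{f'}}}(v)$. As $i_f$ and $i_{f'}$ are independent,
\[
\Pr[P_f\text{ meets }P_{f'}]\leq16\sum_v\bar\lambda(v)^2\leq16c\sum_v\bar\lambda(v)\leq16ch .
\]

The path $P_f$ is determined by the orders at the endpoints of $f$ and the indices of the links meeting these endpoints. Hence $P_f$ shares a random choice with the paths of at most $1+4+8=13$ links. There are $3t$ links, so each intersection event is mutually independent of all but at most $2\cdot13\cdot3t=78t$ others. Since $4\cdot16ch\cdot78t\leq1$, the local lemma applies.
\end{claimproof}

Let $e$ be an edge of $F$. The path $P_{e_2}$ starts on $P_{e_1}$ and ends on $P_{e_3}$. These two paths are disjoint, and $P_{e_2}$ meets no path of any other link. Let $Q_e$ be a minimal subpath of $P_{e_2}$ from $P_{e_1}$ to $P_{e_3}$, and let $u_e$ and $u'_e$ be its first and last vertices. Shorten $P_{e_1}$ to end at $u_e$, and shorten $P_{e_3}$ to start at $u'_e$.

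For a vertex $z$ of $F$, let $T_z$ be the union of the shortened paths of the links at $z$. The graphs $T_z$ are pairwise disjoint. The paths $Q_e$ are pairwise disjoint as well, and they meet the graphs $T_z$ only in their own endpoints.

Suppose that $z$ has one incoming edge $e$ and two outgoing edges $e',e''$. In $T_z$, the vertex $u'_e$ reaches both $u_{e'}$ and $u_{e''}$ through $x_z$. Each of these two vertices ends one of the three shortened paths and lies on neither of the others. So neither has an outgoing edge in $T_z$. A minimal out-tree in $T_z$ that is rooted at $u'_e$ and contains both vertices therefore has exactly these two leaves, and exactly one branching vertex.

For a vertex with two incoming edges we take an in-tree in the same way, and for a vertex of total degree $2$ we take a path. Together with the paths $Q_e$, these trees form a subdivision of $F$. It lies in the union of $3t$ paths with at most $h$ vertices each.
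\end{proof}

The next lemma is a version of ball growing~\cite{LR}.

\begin{lemma}\label{lem:far}
Given positive rational lengths on the edges of $G[U]$, one can find in polynomial time one of the following:
\begin{enumerate}
\item sets $A,B\subseteq U$, each of size at least $m/24$, such that $\dist(a,b)>1$ for all $a\in A$ and $b\in B$;
\item a routing all of whose paths have total length at most $2r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Out(v,j)=\{u:\dist(v,u)\leq j\}$. Call $v$ \emph{out-poor} if $|\Out(v,r)|\leq m/2$, and define \emph{in-poor} vertices by reversing the edges.

Suppose that there are at most $m/12$ vertices of each kind, and let $D$ consist of the remaining vertices. For $x,x'\in D$, more than half of $U$ is within distance $r$ from $x$, and more than half is within distance $r$ to $x'$. Hence $\dist(x,x')\leq2r$, and shortest paths give the second outcome.

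Otherwise, by symmetry, more than $m/12$ vertices are out-poor. Start with $A=K=\emptyset$ and repeat the following step while $|K|\leq m/12$. Choose an out-poor vertex $v\notin K$ and put $n_j=|\Out(v,j)\setminus K|$. Since $n_0=1$ and $n_r\leq m/2<2^r$, some $j<r$ satisfies $n_{j+1}\leq2n_j$. Add $\Out(v,j)\setminus K$ to $A$, and then add $\Out(v,j+1)$ to $K$.

At all times, $|K|\leq2|A|$ and $K$ contains every vertex at distance at most $1$ from $A$. When the process stops, $m/12<|K|\leq7m/12$. Thus $A$ and $B=U\setminus K$ give the first outcome.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cuts}]
The graph $H$ has at most $\min(\ell,m)$ edges. If this number is at most $w$, any single cut will do. So assume $\ell,m>w$, and put $s=9\cdot10^4\,rg$.

We run at most $s$ rounds, maintaining vertex weights $\omega(v)$ that are initially $1$. In each round, let $y(v)=\omega(v)/\sum_u\omega(u)$. Give every edge $(u,v)$ the length
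\[
\frac{rg}{\ell}+s\,y(v),
\]
and apply Lemma~\ref{lem:far}.

\emph{First outcome.} We output the partitions $(U_1,U_2)$ with $U_1=\{v:\dist(A,v)\leq\theta\}$ for $\theta\in[0,1)$, and stop. There are at most $m$ of them. They are cuts because $A\subseteq U_1$ and $B\subseteq U_2$. For uniformly random $\theta$, the probability that an edge leads from $U_1$ to $U_2$ is at most its length. The edges of $H$ have distinct heads, so their total length is at most $rg+s\leq w$. Hence one of the listed cuts is as required.

\emph{Second outcome.} We obtain a routing $R$. Each of its paths has at most $2\ell/g$ edges, and so at most $h=3\ell/g$ vertices. On each path, the vertices after the first have total $y$-weight at most $2r/s$. The first vertices contribute at most $1/m\leq r/s$ on average. Therefore
\[
\sum_v y(v)\lambda_R(v)\leq\frac{3r}{s}.
\]
We multiply each $\omega(v)$ by $1+\lambda_R(v)$ and begin the next round.

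It remains to exclude $s$ consecutive second outcomes, with routings $R_1,\dots,R_s$. After them, the total weight would be at most $m(1+3r/s)^s\leq2^re^{3r}\leq2^{6r}$. Since $1+\lambda\geq2^\lambda$ on $[0,1]$, every vertex would satisfy $\sum_i\lambda_{R_i}(v)\leq6r$. So all average loads would be at most $c=6r/s$, and
\[
5000\,thc=5000\,t\cdot\frac{3\ell}{g}\cdot\frac{6r}{s}=\frac{t\ell}{g^2}\leq1 .
\]
Lemma~\ref{lem:embed} would then give a subdivision of $F$ with at most $9t\ell/g\leq9g<\ell$ vertices, contrary to the assumption.

There are fewer than $n$ rounds, and all numbers have polynomially many bits.
\end{proof}

\section{Solving the Games}\label{sec:algorithm}
We apply the cuts recursively and assemble the cycle from paths. The dynamic programme resembles that for digraphs of bounded directed treewidth~\cite{JRST}, except that it tries every cut on each list.

\begin{proof}[Proof of Proposition~\ref{prop:algorithm}]
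Let $F$ be the forcing pattern. We try the bounds $1,2,\dots,\ell$ in turn and stop at the first success. It therefore suffices to treat a bound $\ell$ for which no $\Omega$-cycle has length less than $\ell$. In that case $G$ contains no subdivision of $F$ with fewer than $\ell$ vertices, and Proposition~\ref{prop:cuts} applies.

Build a tree of vertex sets with root $V$. The children of a set $U$ with $|U|\geq2$ are the sides of the cuts listed for $U$. Every node has at most $2n$ children, each at most $23/24$ times its size. So the depth is at most $\Delta=\lceil24\ln n\rceil$.

A \emph{fragment} in $U$ is a subgraph of $G[U]$ that is either an $\Omega$-cycle or a possibly empty union of disjoint paths. The \emph{order} of a union of paths is the number of paths. Its \emph{signature} is the set of triples $(u,v,e)$, one for each path, recording the first vertex, the last vertex and the image of the label under $\eta$. All $\Omega$-cycles have order $0$ and share one special signature.

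Working upwards, we compute for each node $U$ a table $T(U)$ of fragments of order at most $\Delta w$, with at most one fragment per signature. At a leaf, every fragment is a candidate. At an inner node, we consider every listed cut $(U_1,U_2)$, every $H_1\in T(U_1)$ and $H_2\in T(U_2)$, and every set $X$ of at most $2\Delta w$ edges between $U_1$ and $U_2$, in either direction. If $H_1\cup H_2\cup X$ is a fragment of order at most $\Delta w$, it is a candidate. For each signature, we keep a candidate with the fewest edges.

\begin{claim}
Let $U$ have depth $i$, and let $H$ be a fragment in $U$ with at most $\ell$ edges and order at most $iw$. Then $T(U)$ contains a fragment with the same signature as $H$ and no more edges.
\end{claim}

\begin{claimproof}
We use induction from the leaves, where the statement is clear. At an inner node, choose a listed cut such that at most $w$ edges of $H$ lead from $U_1$ to $U_2$. Let $H_1$ and $H_2$ be the parts of $H$ inside $U_1$ and $U_2$, and let $X$ consist of the remaining edges of $H$. If $H$ is a cycle inside one side, then these parts are $H$ and the empty fragment, and we are done by induction.

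Otherwise, both parts are unions of paths. Each path of $H_1$ ends at the end of a path of $H$ or at the tail of an edge of $H$ leading to $U_2$. Each path of $H_2$ starts at the start of a path of $H$ or at the head of an edge of $H$ coming from $U_1$. So both parts have order at most $(i+1)w\leq\Delta w$. The edges of $X$ leave the last vertices of distinct paths of $H_1\cup H_2$, which gives $|X|\leq2\Delta w$.

By induction, $T(U_1)$ and $T(U_2)$ contain fragments $H'_1$ and $H'_2$ with the same signatures as $H_1$ and $H_2$, and with no more edges. They are disjoint because they lie on different sides. The edges of $X$ join their paths exactly as they joined the paths of $H_1$ and $H_2$, and the images of the labels under $\eta$ are unchanged. Thus $H'_1\cup H'_2\cup X$ is a candidate with the signature of $H$.
\end{claimproof}

Applying the claim at the root shows that $G$ has an $\Omega$-cycle of length at most $\ell$ if and only if $T(V)$ contains one.

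The tree has at most $(2n)^{\Delta+1}$ nodes. The numbers of signatures and of sets $X$ are both bounded by $(n|M||C|)^{O(\Delta w)}$. Since $\Delta w=O(\sqrt{t\ell}\,\log^2n)$, the stated running time follows.
\end{proof}

\section{Lower Bounds}
We use the \emph{two disjoint paths problem}. Given a digraph and distinct vertices $s_1,t_1,s_2,t_2$, it asks for vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. The reduction of Fortune, Hopcroft and Wyllie~\cite{FHW} from 3-SAT uses one gadget of constant size per occurrence of a literal. Under ETH, the problem therefore has no algorithm running in time $2^{o(|V|+|E|)}$.

\subsection{Group objectives}
Let $\eta:C^*\to\Gamma$ be a morphism onto a finite group, and let $S\subseteq\Gamma$ be closed under conjugation. Write $\Omega_S=\{u\in C^+:\eta(u)\in S\}$. Every objective recognised by a finite group and closed under cyclic permutations has this form. The last two cases below follow the arguments given for $\Z_k$ in~\cite{APY,HST}, and Theorem~\ref{thm:regular} supplies the first.

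\begin{theorem}\label{thm:groups}
Fix $\eta$ and $S$ as above. The cycle problem for $\Omega_S$ behaves as follows.
\begin{enumerate}
\item If $1\in S$, it is solvable in time $2^{O(\sqrt n\log^3n)}$.
\item If $\Gamma\setminus S$ is a subgroup, it is in PTIME.
\item Otherwise, it has no $2^{o(n)}$-time algorithm unless ETH fails.
\end{enumerate}
\end{theorem}

\begin{proof}
If $1\in S$, then $u^{|\Gamma|}\in\Omega_S$ for every $u\in C^+$, and Theorem~\ref{thm:regular} applies.

Suppose that $\Gamma\setminus S$ is a subgroup. A non-simple closed walk with value in $S$ can be rotated and split into two shorter closed walks, one of which has value in $S$. So it suffices to look for a closed walk with value in $S$. This is a reachability problem in the product of $G$ with $\Gamma$.

In the remaining case, $\Gamma\setminus S$ contains $1$ but is not closed under products. Choose $g_1,g_2\notin S$ with $g_1g_2\in S$. Given an instance of the two disjoint paths problem, replace each edge by a path labelled with a fixed non-empty word of value $1$. Add a new path of value $g_1$ from $t_1$ to $s_2$, and one of value $g_2$ from $t_2$ to $s_1$. A cycle has value in $S$ exactly when it uses both new paths. Such a cycle exists exactly when the instance is positive. The construction has linear size.
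\end{proof}

For $\Gamma=\Z_k$ with $k\geq3$, every singleton $S\neq\{0\}$ falls under the third case.

\subsection{Lasso semantics}

\begin{proposition}\label{prop:lasso}
For every fixed $k\geq3$, mod-$k$ Eve games in lasso semantics cannot be solved in time $2^{o(n)}$ unless ETH fails.
\end{proposition}

\begin{proof}
Take an instance of the two disjoint paths problem. Replace each edge by a path of length $k$, and attach a cycle of length $k$ to every original vertex. Add an initial vertex with a path of length $k-2$ to $s_1$. Finally, add two \emph{special} edges: $t_1\to s_2$ and a self-loop at $t_2$.

Only original vertices have several incoming edges, and the initial vertex has none. So every play ends at an original vertex. If the play uses $j\in\{0,1,2\}$ special edges, its length is congruent to $j-2$ modulo $k$. As $k\geq3$, Eve wins exactly when she uses both. This means following a path from $s_1$ to $t_2$ through the edge $t_1\to s_2$ and then taking the self-loop. She can do so exactly when the instance is positive.
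\end{proof}

\subsection{The square root is optimal for unavoidable objectives}
Regular constraints on simple paths are known to be NP-hard already on grids~\cite{BJM}. Here we also need the instance to have no cycle of length divisible by $4$.

\begin{theorem}\label{thm:tight}
There is a regular objective $\Omega$, closed under cyclic permutations and containing every non-empty word of length divisible by $4$, whose cycle problem has no $2^{o(\sqrt n)}$-time algorithm unless ETH fails.
\end{theorem}

\begin{proof}
Let $C=\{0,1,2,\#,\$\}$, let $Y=\{0022,2200\}$, and let $X=Y\cup\{0011,1100\}$. Define $\Omega'$ as the closure under cyclic permutations of
\[
(X^*\,Y\,X^*\,\#\#)^+\,\$ ,
\]
and let $\Omega=\Omega'\cup\text{Mod-}4$. This objective is regular.

Consider a 3-CNF formula with variables $x_1,\dots,x_N$ and $L$ clauses. List the literals as $z_{2j-1}=x_j$ and $z_{2j}=\neg x_j$, and put $c=2N+1$. The vertices are $a_{i,j}$ for $i\in[L]$ and $j\in[c]$, one further vertex $a_{L+1,1}$, and $b_{i,j}$ for $0\leq i\leq L$ and $j\in[c]$. We write $a_{i,c+1}$ for $a_{i+1,1}$. For each $i\in[L]$, \emph{row} $i$ consists of the following paths:
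\begin{itemize}
\item for $j<c$, a path $a_{i,j}\to b_{i-1,j}\to a_{i,j+1}$ labelled $00$;
\item for $j<c$, a path $a_{i,j}\to b_{i,j}\to a_{i,j+1}$, labelled $22$ if $z_j$ occurs in clause $i$ and $11$ otherwise;
\item a path $a_{i,c}\to b_{i,c}\to a_{i,c+1}$ labelled $\#\#$.
\end{itemize}
We also add a \emph{return edge} $a_{L+1,1}\to a_{1,1}$ labelled $\$$. The digraph has $O(NL)$ vertices.

\begin{claim}
No cycle has length divisible by $4$.
\end{claim}

\begin{claimproof}
Let $A_j$ be the set of the vertices $a_{i,j}$ and $B_j$ the set of the vertices $b_{i,j}$. Arrange these $2c$ layers cyclically as $A_1,B_1,\dots,A_c,B_c$. The return edge stays inside $A_1$, and every other edge leads to the next layer. So a cycle through the return edge has odd length.

Order each layer by the first index. By construction, two disjoint non-return edges leaving the same layer have their heads in the same order as their tails. Consider a cycle that avoids the return edge, and map each of its vertices in $A_1$ to the next such vertex along the cycle. This map is a cyclic permutation that preserves a linear order, so the cycle visits $A_1$ only once. Its length is therefore $2c=4N+2$.
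\end{claimproof}

\begin{claim}
There is an $\Omega'$-cycle if and only if the formula is satisfiable.
\end{claim}

\begin{claimproof}
$\Rightarrow$ An $\Omega'$-cycle uses the return edge. Read from $a_{1,1}$, its other letters come in equal pairs. At a vertex $b_{i,j}$ with $j<c$, the edges labelled $0$ belong to row $i+1$ and the others to row $i$. Hence the cycle never changes rows at such a vertex, and it traverses rows $1,\dots,L$ in order.

Say that row $i$ \emph{selects} $z_j$ if the cycle passes through $b_{i,j}$ in that row. By the definition of $X$, each row selects exactly one literal of each variable. If row $i<L$ selects $z_j$, then $b_{i,j}$ is unavailable to row $i+1$, which must select $z_j$ too. So all rows select the same assignment. The factor from $Y$ in row $i$ shows that this assignment satisfies clause $i$.

$\Leftarrow$ Given a satisfying assignment, select exactly its true literals in every row, and close the walk by the return edge. For each $j$, either every row $i$ uses $b_{i,j}$ or every row $i$ uses $b_{i-1,j}$. Thus the walk is a cycle, and its label is in $\Omega'$.
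\end{claimproof}

By the two claims, the formula is satisfiable exactly when an $\Omega$-cycle exists. Since $\sqrt n=O(N+L)$, an algorithm with running time $2^{o(\sqrt n)}$ would contradict ETH.
\end{proof}

\begin{remark}
Theorem~\ref{thm:tight} gives no lower bound for $\Mod$ itself. It shows that an algorithm running in time $2^{o(\sqrt n)}$ would have to use more than regularity and the existence of a forcing pattern. In the other direction, Theorem~\ref{thm:main} restricts any NP-hardness proof for fixed $k$. Under ETH, no polynomial-time reduction can map 3-CNF formulas of size $N$ to instances with $O(N^{2-\varepsilon})$ vertices, for any $\varepsilon>0$.
\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{AK} N.~Alon and M.~Krivelevich. Divisible subdivisions. \emph{J. Graph Theory} 98, 2021.
\bibitem{AYZ} N.~Alon, R.~Yuster and U.~Zwick. Color-coding. \emph{J. ACM} 42, 1995.
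\bibitem{Ama} A.~Amarilli. Survey of results on the ModPath and ModCycle problems. arXiv:2409.00770, 2024.
\bibitem{AR} B.~Aminof and S.~Rubin. First-cycle games. \emph{Inf. Comput.} 254, 2017.
\bibitem{APY} E.~M. Arkin, C.~H. Papadimitriou and M.~Yannakakis. Modularity of cycles and paths in graphs. \emph{J. ACM} 38, 1991.
\bibitem{BJM} C.~Barrett, R.~Jacob and M.~Marathe. Formal-language-constrained path problems. \emph{SIAM J. Comput.} 30, 2000.
\bibitem{BHK} A.~Björklund, T.~Husfeldt and P.~Kaski. The shortest even cycle problem is tractable. \emph{STOC}, 2022.
\bibitem{EL} P.~Erdős and L.~Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In \emph{Infinite and Finite Sets}, 1975.
\bibitem{FLMPPS} F.~V. Fomin, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk and S.~Saurabh. Subexponential parameterized algorithms for planar and apex-minor-free graphs via low treewidth pattern covering. \emph{FOCS}, 2016.
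\bibitem{FHW} S.~Fortune, J.~Hopcroft and J.~Wyllie. The directed subgraph homeomorphism problem. \emph{Theor. Comput. Sci.} 10, 1980.
\bibitem{HST} E.~Hemaspaandra, H.~Spakowski and M.~Thakur. Complexity of cycle length modularity problems in graphs. \emph{LATIN}, 2004.
\bibitem{IPZ} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.} 63, 2001.
\bibitem{JRST} T.~Johnson, N.~Robertson, P.~D. Seymour and R.~Thomas. Directed tree-width. \emph{J. Combin. Theory Ser. B} 82, 2001.
\bibitem{KL} T.~Korhonen and D.~Lokshtanov. Induced-minor-free graphs: separator theorem, subexponential algorithms, and improved hardness of recognition. \emph{SODA}, 2024. arXiv:2308.04795.
\bibitem{LR} T.~Leighton and S.~Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{J. ACM} 46, 1999.
\bibitem{McC} W.~McCuaig. Pólya's permanent problem. \emph{Electron. J. Combin.} 11, 2004.
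\bibitem{MS} T.~Mészáros and R.~Steiner. Zero sum cycles in complete digraphs. arXiv:2103.04359, 2021.
\bibitem{PRS} S.~Plotkin, S.~Rao and W.~D. Smith. Shallow excluded minors and improved graph decompositions. \emph{SODA}, 1994.
\bibitem{RST} N.~Robertson, P.~D. Seymour and R.~Thomas. Permanents, Pfaffian orientations, and even directed circuits. \emph{Ann. of Math.} 150, 1999.
\bibitem{ST} P.~Seymour and C.~Thomassen. Characterization of even directed graphs. \emph{J. Combin. Theory Ser. B} 42, 1987.
\bibitem{Tho} C.~Thomassen. On the presence of disjoint subgraphs of a specified type. \emph{J. Graph Theory} 12, 1988.
\bibitem{Zyn} K.~Żyndul. Lasso games. arXiv:2610.15480, 2026.
\end{thebibliography}

\end{document}
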